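# Feature selection and phase transition in Hybrid Generative-Discriminative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neither Naive Bayes nor logistic regression selects features. We show that the Hybrid Generative-Discriminative (HGD) estimator interpolating between them does, without any penalty. With $n$ examples and $d\gg n$ irrelevant features, its error rate stays at $1/2$ until the generative weight $\lambda$ falls below $e^{-2d/(\rho n)}$, where $\rho$ is the largest correlation between a feature and the label. Below this sharp threshold, the hybrid path converges to an explicit lasso path. For generic Gaussian classes and $d\ge n^2$, the best tradeoff satisfies $\log(1/\lambda)\asymp d/\sqrt{n\log d}$, in contrast with the law $\lambda\asymp1/n$ known in fixed dimension.

## 1 Introduction

The parameters of a generative classifier can be fitted by maximizing the joint likelihood, the conditional likelihood, or a combination of their logarithms with weights $\lambda$ and $1-\lambda$ [2]. Bouchard [1] analysed this choice as a bias-variance tradeoff and found conditions under which the best $\lambda$ is of order $1/n$. Later work refined the expansion [3] and studied data-driven tuning [4], also in fixed dimension. Sample sizes logarithmic in the dimension are known for Naive Bayes to approach its own asymptotic error [5, 6], and for a different hybrid with a few discriminative weights [7].

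Several experiments in [1] use a sample size comparable to the dimension, or smaller. The training set is then often separable, and the unpenalized discriminative estimator does not exist. *Where does the hybrid path go in this case, and which classifiers does it visit?* For Naive Bayes, we show that it ends at a sparse maximum-margin classifier and follows a lasso path on the way. This changes its statistical behaviour: the hybrid can be consistent when Naive Bayes, as in [8], and ridge logistic regression do no better than guessing.

Several ingredients are borrowed. Optimizing one scale per feature turns quadratic penalties into $\ell_1$ penalties [9]. Vanishing regularization maximizes a margin [10], and diagonal networks move from $\ell_2$ to $\ell_1$ geometry at extremely small training losses [11]. Irrelevant features can act as slack variables [12], from which Shamir [13] derived a squared hinge loss for the $\ell_2$ maximum-margin classifier. Specially designed interpolators reach sparse rates up to extra logarithmic factors [14, 15], whereas sparse interpolators converge slowly [16, 17]. To our knowledge, the hybrid path, its threshold and its optimal tradeoff have not been determined in this regime.

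Section 2 rewrites the hybrid estimator as a penalized logistic regression. Section 3 describes its path, and Section 4 works out two examples.

## 2 Hybrid Naive Bayes models

The training set is $\{(x_i,c_i)\}_{i=1}^n$, with $x_i\in\mathbb R^p$ and $c_i=\pm1$. We consider two generative models:

$$\mathbf P(x,c|\theta)=\frac12\prod_{j}\phi(x_j;c\mu_j,\sigma_j^2)\qquad\text{and}\qquad \mathbf P(x,c|\theta)=\frac12\prod_{j}\frac{1+c\mu_jx_j}{2}.$$

The first, where $\phi$ is the normal density, is the *Gaussian model*. It is the simulation model of [1] with the variances also fitted. The second is the *Bernoulli model*, for $x_j=\pm1$. With $L_G$ and $L_D$ the joint and conditional log-likelihoods, the interpolation estimator under a flat prior is

$$\hat\theta_\lambda=\arg\max_\theta\ (1-\lambda)L_D(\theta)+\lambda L_G(\theta),\qquad 0<\lambda\le1.$$

Let $s_j^2=\frac1n\sum_ix_{ij}^2$, $U_{ij}=c_ix_{ij}/s_j$ and $r^0=U^T\mathbf 1/n$. We assume $s_j>0$ and $|r_j^0|<1$, so that the generative estimator exists. Put

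$$M=\tfrac12\log(1/\lambda),\qquad \Lambda=(1-\lambda)/\lambda=e^{2M}-1.$$

Scalar functions act on vectors coordinatewise. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|a\|_n=\|a\|/\sqrt n$.

**Proposition 1** *The hybrid classifier is $\operatorname{sign}\sum_j\hat w_jx_j/s_j$, where $\hat w$ is the unique minimizer of $F_\Lambda=G+\Lambda\ell$, with*

$$G(w)=\sum_j\psi(w_j)-r^0\cdot w,\qquad \ell(w)=\frac1n\sum_i\log\big(1+e^{-2(Uw)_i}\big).$$

*Here $\psi(0)=0$, and the inverse of $\psi'$ is $g(r)=r/(1-r^2)$ in the Gaussian model and $g(r)=\operatorname{artanh}r$ in the Bernoulli model, for $|r|<1$.*

**Proof** Set $w_j=s_j\mu_j/\sigma_j^2$ or $w_j=\operatorname{artanh}\mu_j$, respectively. Bayes' rule gives $L_D=-n\ell(w)$. In the Bernoulli model, $-L_G/n$ equals $G$ up to a constant, with $\psi=\log\cosh$.

In the Gaussian model, let $t=\sigma_j^2/s_j^2$. Up to a constant, feature $j$ contributes
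$$\tfrac12(tw_j^2+\log t+1/t-1)-r_j^0w_j$$
to $-L_G/n$. For fixed $w$, $L_D$ does not depend on $t$, so we define $\psi(w_j)$ by minimizing the first term over $t$. The minimizer solves $t^2w_j^2=1-t$, and $\psi'(w_j)=tw_j$. Writing $r=tw_j$ gives $t=1-r^2$ and $w_j=g(r)$. In both models $G$ is strictly convex and coercive. $\square$

Thus $\psi$ is even, $0<\psi''\le1$ and $\psi'(\pm\infty)=\pm1$. Also $|g(r)|\ge|r|$, and $|g(r)-r|\le2|r|^3$ for $|r|\le\frac12$. With $m=U\hat w$ the vector of margins, the stationarity equation is

$$r:=\psi'(\hat w)=\frac{U^Ta}{n},\qquad a=\mathbf 1+\alpha,\qquad \alpha_i=\frac{2\Lambda}{1+e^{2m_i}}.\tag{1}$$

**Irrelevant features** For the statistical results, the examples are i.i.d. and $cx=(z,\xi)\in\mathbb R^k\times\mathbb R^d$. The estimator does not know this splitting. We write accordingly $U=(Z,\Xi)$ and $\hat w=(v,y)$, and set

$$D=\frac dn,\qquad \lambda=e^{-2\kappa D},\qquad \bar\kappa=\max(\kappa,1),\qquad \eta=\sqrt{\frac{\log d}n},\qquad\delta=\sqrt{\frac{n\log d}{d}}.$$

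Hence $M=\kappa D$. The following table summarizes our results. Its third and fourth rows concern Gaussian classes with $d\ge n^2$.

| tradeoff | hybrid classifier |
|---|---|
| $\kappa<1/\rho$ | error rate tends to $1/2$ |
| fixed $\kappa>1/\rho$ | nonzero lasso solution |
| $\kappa=\gamma/\eta$, $\gamma$ a small constant | excess error $O(k\log d/n)$ |
| $\kappa\ge\Gamma/\eta$, $\Gamma$ a large constant | excess error at least of order $1/\log^2d$ |
| $\lambda\to0$ on a fixed sample | weighted $\ell_1$ maximum margin |

## 3 Theoretical results

We begin with the discriminative end of the path.

**Theorem 1** (*end of the path*) *Fix a training set for which $Uw>0$ has a solution. As $\lambda\to0$, $\hat w/M$ is bounded and all its limit points solve*

$$\min_w\ \Omega(w)=\sum_j\big(|w_j|-r_j^0w_j\big)\quad\text{subject to}\quad Uw\ge\mathbf 1.$$

*If the solution is unique, it has at most $n$ nonzero coordinates.*

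**Proof** We follow the argument of [10]. We have $G(Mw)/M\to\Omega(w)$ uniformly on compact sets, and $G(w)\ge\|w\|_1/C-C$ for some $C$. If $w^*$ solves the program, then $\Lambda\ell(Mw^*)\le1$, so $F_\Lambda(\hat w)\le M\Omega(w^*)+o(M)$. Hence $\hat w/M$ is bounded and its limit points satisfy $\Omega\le\Omega(w^*)$. Moreover $\Lambda\ell(\hat w)=O(M)$, which gives $m_i\ge M-O(\log M)$. The limit points are therefore feasible.

If $w^*$ has more than $n$ nonzero coordinates, its support carries a nonzero vector of $\ker U$. Along this direction $\Omega$ is locally affine, hence locally constant, and $w^*$ is not unique. $\square$

To describe the rest of the path, we let $n\to\infty$. We assume C1, together with C2 or C3.

**C1** We have $\eta\to0$ and $\delta\to0$. The coordinates of $\xi$ are i.i.d. and independent of $z$. They are standard normal in the Gaussian model and uniform signs in the Bernoulli model.

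**C2** The law of $z$ is fixed, $\mathbb Ez_j^2=1$, $\mathbb P(b\cdot z<0)>0$ for all $b\ne0$, and $\rho=\max_j|\mathbb Ez_j|>0$. (Then $\rho<1$.)

**C3** The Gaussian model is used, $c$ is uniform and independent of $cx$, and $z\sim\mathcal N(\nu,\Sigma)$. The eigenvalues of $\Sigma$ and $\Delta^2=\nu^T\Sigma^{-1}\nu$ lie in a fixed interval $[1/A,A]$, and $k\eta^2\to0$.

The unit variances are only normalizations, since the Gaussian hybrid is invariant under rescaling of the features. Neither C2 nor C3 requires Naive Bayes to be correct. Constants $C$ depend only on the law of $z$ under C2, and only on $A$ under C3. "W.h.p." means with probability tending to one.

The columns $\Xi_j$ are i.i.d. and independent of $Z$. They are uniform on the sphere of radius $\sqrt n$ or on $\{\pm1\}^n$. In both cases they are isotropic and

$$\mathbb P(|\Xi_j\cdot e|>t)\le2e^{-t^2/2}\qquad\text{for }\|e\|=1.\tag{2}$$

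For a matrix formed by $N$ such vectors, the singular values lie within $C(\sqrt n+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$ [19, Theorem 4.6.1]. Combined with the law of large numbers and standard Gaussian bounds, this gives w.h.p.

$$\begin{gathered}\|\Xi\Xi^T/d-I\|\le C/\sqrt D,\qquad \|Z\|\le C\sqrt n,\qquad 1/C\le s_j\le C\ \text{ for all }j,\\ \max_{j\le k}|r_j^0|\le1-1/C,\qquad \max_{j>k}|r_j^0|\le C\eta.\end{gathered}\tag{3}$$

We work on this event. Let $\operatorname{err}(w)=\mathbb P(c\sum_jw_jx_j/s_j\le0)$ on a new example. By the Berry–Esseen theorem, for any weights $w=(v,y)$,

$$(\|v\|+\|y\|_\infty)/\|y\|\to0\quad\Longrightarrow\quad\operatorname{err}(w)\to\tfrac12.\tag{4}$$

**Proposition 2** (*linear combinations of the examples*) *The error rate tends to $1/2$ in probability, uniformly over nonzero weight vectors in the span of the training inputs, raw or standardized.*

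**Proof** For $w=U^Tu$, (3) gives $\|v\|+\|y\|_\infty\le C\sqrt n\|u\|$ and $\|y\|\ge\sqrt{d/2}\,\|u\|$. Using raw inputs changes the coordinates by bounded factors. Apply (4). $\square$

This covers ridge logistic regression with any penalty, the linear SVM, and the entire hybrid path when the variances are frozen at 1 as in [1].

The next lemma keeps the irrelevant weights in the quadratic part of $\psi$.

**Lemma 1** *W.h.p., simultaneously for all $\kappa\le\sqrt n$, we have $\|a\|_n\le C\bar\kappa$ and $\max_{j>k}|r_j|\le C\bar\kappa\eta$. Moreover $\sup_{\kappa\le1}\|\alpha\|_n=o(1)$.*

**Proof** The function $V(\Lambda)=\min F_\Lambda-\min G$ is concave and nondecreasing, with $V(0)=0$. Let $\Lambda\le\Lambda'$ have solutions $w,w'$. Since $\nabla F_\Lambda(w)=0$, $\ell$ is convex and $\nabla G$ is 1-Lipschitz,

$$V(\Lambda')-V(\Lambda)\ge F_\Lambda(w')-F_\Lambda(w)\ge G(w')-G(w)-\nabla G(w)\cdot(w'-w)\ge\tfrac12\|r'-r\|^2.\tag{5}$$

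By (3), $-\min G=\sum_j\int_0^{r_j^0}g=(\frac12+o(1))D$, the relevant features contributing $O(1)$. Consider the test vector $(0,\bar\kappa D\,\Xi^T(\Xi\Xi^T)^{-1}\mathbf 1)$. All its margins equal $\bar\kappa D\ge M$, so $\Lambda\ell\le1$, and its squared norm is $(1+o(1))\bar\kappa^2D$. Using $\psi(t)\le t^2/2$,

$$V(\Lambda)\le\big(\tfrac12(\bar\kappa-1)^2+o(1)\bar\kappa^2\big)D.$$

On the other hand, (5) and (3) give $2V(\Lambda)\ge\|r-r^0\|^2\ge D\|\alpha\|_n^2/2$. This proves the bounds on $a$ and $\alpha$.

Now fix $\Lambda$ and an irrelevant feature $j$. Let $w^{(j)}$ minimize $F_\Lambda$ subject to $w_j=0$, and define $a^{(j)}$ from its margins as in (1). This is the hybrid solution without column $j$, so $a^{(j)}$ is independent of $\Xi_j$ (set it to zero if undefined). Deleting a column changes $\Xi\Xi^T/d$ by $1/D$ in norm, so the preceding argument gives $\|a^{(j)}\|_n\le C\bar\kappa$ on (3).

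At $\hat w$ and at $w^{(j)}$, the gradient of the convex function $F_\Lambda(w)-\psi(w_j)$ vanishes outside coordinate $j$. In that coordinate it equals $-r_j$ and $-\Xi_j\cdot a^{(j)}/n$, respectively. Monotonicity of the gradient gives $\hat w_j(\Xi_j\cdot a^{(j)}/n-r_j)\ge0$. Since $r_j$ has the sign of $\hat w_j$,
$$|r_j|\le|\Xi_j\cdot a^{(j)}|/n.$$

The grid $\Lambda\in\{0\}\cup\{d^{-2}(1+d^{-2})^l:l\ge0\}$ has $O(d^3)$ points with $\kappa\le\sqrt n$. By (2) with $t=\sqrt{10\log d}$, the claimed bound on $r_j$ holds w.h.p. for every $j>k$ at all these points.

Finally, let $\Lambda$ be the grid point just below some $\Lambda'$ in the range. If $\Lambda>0$, concavity gives $V(\Lambda')-V(\Lambda)\le d^{-2}V(\Lambda)\le C/d$. If $\Lambda=0$, then $V(\Lambda')\le d^{-2}\ell(g(r^0))\le C/d$, because $\ell(g(r^0))\le1+2\|Ug(r^0)\|_n\le CD$. By (5), $\|r'-r\|\le C/\sqrt d\le C\eta$. $\square$

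Fix $\gamma\in(0,1]$ small enough that $\bar\kappa\le\gamma/\eta$ implies $\max_{j>k}|r_j|\le\frac12$. In this range, $y=g(\Xi^Ta/n)$ and (3) give

$$D/2\le\|y\|^2\le C\bar\kappa^2D,\qquad\|y\|_\infty\le1.\tag{6}$$

We now show that the irrelevant features behave as slack variables.

**Lemma 2** *Suppose $d\ge8$, $M\ge\log d$ and $\max_i\alpha_i\le d$. Then $m_i\ge M-\frac12\log d$ for all $i$, and for every $h\in(0,d]$,*
$$\|ha-\max(h,M-Zv)\|_n\le\|\Xi y-ha\|_n+\log d.$$

**Proof** By (1), $e^{2m_i}\ge2(e^{2M}-1)/d-1\ge e^{2M}/d$, which is the first claim. Next,
$$ha_i-\max(h,M-m_i+ha_i)=\min(h\alpha_i,m_i-M).$$
This is at least $-\frac12\log d$. It is at most $\log d$, because $m_i-M\ge\frac12\log d$ implies $h\alpha_i\le2$. Substitute $m-ha=Zv+(\Xi y-ha)$ and use that the maximum is 1-Lipschitz. $\square$

By Lemma 1, the hypotheses hold for $1\le\kappa\le\sqrt n$. For $\kappa\ge1$, let $\mathcal B_\kappa$ be the set of minimizers of

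$$R_\kappa(b)=\tfrac12\mathbb E(\kappa-1-b\cdot z)_+^2-b\cdot\mathbb Ez+\|b\|_1 .$$

This is a lasso problem whose loss is a squared hinge plus a linear term. Its optimality condition is

$$\mathbb E[z\max(1,\kappa-b\cdot z)]\in\partial\|b\|_1.\tag{7}$$

**Theorem 2** (*lasso path and sharp threshold*) *Under C1 and C2, in either model, the following limits hold in probability.*

*(i) For every $\kappa_0<1/\rho$, $\ \sup_{\kappa\le\kappa_0}|\operatorname{err}(\hat w)-\frac12|\to0$.*

*(ii) For fixed $\kappa>1/\rho$, we have $0\notin\mathcal B_\kappa$, $\operatorname{dist}(v/D,\mathcal B_\kappa)\to0$ and $\|y\|/D\to0$. If $z$ has a density, then $\mathcal B_\kappa$ is a single point $b_\kappa$ and $\operatorname{err}(\hat w)\to\mathbb P(b_\kappa\cdot z<0)$.*

**Proof** Let $1\le\kappa\le\kappa_1$ with $\kappa_1$ fixed, and put $\hat b=v/D$. All remainders below are uniform in $\kappa$. From $|g(r)-r|\le2|r|^3$, (3) and Lemma 1,
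$$\|\Xi y-Da\|_n\le CD\Big(\max_{j>k}r_j^2+D^{-1/2}\Big)\|a\|_n=o(D).$$
Lemma 2 with $h=D$ then gives $\|a-\max(1,\kappa-Z\hat b)\|_n=o(1)$. In particular $\|(-Z\hat b)_+\|_n$ is bounded.

The maps $b\mapsto\|(-Zb)_+\|_n$ and $(\kappa,b)\mapsto Z^T\max(1,\kappa-Zb)/n$ have bounded Lipschitz constants. By the law of large numbers, they converge to their population versions uniformly on compact sets. By C2 and homogeneity, the first is at least $\|b\|/C$, so $\hat b$ is bounded. The second turns the first $k$ coordinates of (1) into

$$\psi'(D\hat b)=\mathbb E_z[z\max(1,\kappa-\hat b\cdot z)]+o(1).\tag{8}$$

Since $|\psi'|<1$, $\psi'(\pm\infty)=\pm1$ and $D\to\infty$, every limit point of $(\kappa,\hat b)$ satisfies (7).

(i) Convexity gives $R_\kappa(b)\ge R_\kappa(0)+(1-\kappa\rho)\|b\|_1$. Hence $\hat b\to0$ uniformly for $1\le\kappa\le\kappa_0$, and (8) becomes $\psi'(v)=\kappa\mathbb Ez+o(1)$. For $\kappa\le1$, Lemma 1 gives $\psi'(v)=\mathbb Ez+o(1)$. In both cases the coordinates of $\psi'(v)$ stay away from $\pm1$, so $v$ is bounded. Conclude by (4) and (6).

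(ii) When $\kappa\rho>1$, the point $0$ violates (7). The convergence of the weights follows from the limit-point argument and (6).

If $b,b'$ both minimize $R_\kappa$, strict convexity of the square forces $(\kappa-1-b\cdot z)_+=(\kappa-1-b'\cdot z)_+$ almost surely. Thus $(b-b')\cdot z=0$ on the event $b\cdot z\le0$, which has positive probability. If $z$ has a density, then $b=b'$. The margin of a new example, divided by $D$, converges to $b_\kappa\cdot z$, which has no atom at zero. $\square$

Since (i) is uniform, cross-validation over any set of values $\lambda\ge e^{-2d/n}$ returns a classifier at chance level. This includes every grid whose smallest value is a fixed power of $1/n$.

To locate the best $\lambda$, we must let $\kappa$ grow. We use a standard net argument.

**Lemma 3** *Let $X_1,\dots,X_N\in\mathbb R^q$ be i.i.d., with uniformly sub-Gaussian projections on unit vectors. Suppose $N\le d$ and $q\log d=o(N)$. Let $f$ be 3-Lipschitz with $f(0)=0$. Then w.h.p., for all $1/d\le\|b\|\le d$,*
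$$\Big\|\frac1N\sum_lX_lf(X_l\cdot b)-\mathbb E[Xf(X\cdot b)]\Big\|\le C\|b\|\sqrt{\frac{q\log d}N}.$$

**Proof** For a unit vector $e$, the variable $(X\cdot e)f(X\cdot b)$ has sub-exponential norm at most $C\|b\|$. By Bernstein's inequality, its empirical mean deviates by $t\|b\|$ with probability at most $2e^{-Nt^2/C}$, for $t\le1$. Take a union bound over a $\frac12$-net for $e$ and a $d^{-3}$-net for $b$, with at most $(15d^4)^q$ pairs. By Markov's inequality, $\frac3N\sum_l\|X_l\|^2\le d$ w.h.p. Both terms are then $d$-Lipschitz in $b$, so the discretization costs at most $2d^{-2}$. $\square$

Under C3 the Bayes error is $\Phi(-\Delta)$, where $\Phi$ is the standard normal distribution function. Let $\mathcal E(\lambda)=\operatorname{err}(\hat w)-\Phi(-\Delta)$.

**Definition 1** *The pair $(\nu,\Sigma)$ is generic if $\Sigma^{-1}\nu$ has no zero coordinate and the vector $\omega$ with $\omega_j=(\mathbb Ez_j^2)^{1/2}\operatorname{sign}(\Sigma^{-1}\nu)_j$ is not parallel to $\nu$.*

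For $\Sigma=I$, this means that the $|\nu_j|$ are nonzero and not all equal.

**Theorem 3** (*optimal tradeoff*) *Under C1 and C3, there are constants $\gamma,\Gamma,C>0$ such that w.h.p.:*

*(i) For all $1\le\kappa\le\gamma/\eta$, $\ \mathcal E(\lambda)\le C(k/\kappa^2+n\log d/d)$.*

*(ii) If $d\ge n^2$, then for all $\kappa\ge\Gamma/\eta$, $\ \mathcal E(\lambda)\ge1/(C\log^2d)$.*

*(iii) If $d\ge n^2$, $\log^3d=o(n)$ and $(\nu,\Sigma)$ is fixed and generic, then every $\lambda$ with $\mathcal E(\lambda)\le2\inf\mathcal E$ satisfies*
$$\log\frac1\lambda\asymp\frac d{\sqrt{n\log d}},$$
*with constants depending on $(\nu,\Sigma)$.*

**Proof** Put $\beta_j=v_j/(Ms_j)$, $\zeta_j=y_j/(Ms_j)$ and $S=\operatorname{diag}(s_1,\dots,s_k)$. Let $\vartheta$ be the angle between $(\Sigma^{1/2}\beta,\zeta)$ and $(\Sigma^{-1/2}\nu,0)$. Then $\operatorname{err}(\hat w)=\Phi(-\Delta\cos\vartheta)$, so $\mathcal E\asymp\vartheta^2$.

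For every $b$ we have $\mathbb P(b\cdot z\le0)\ge\Phi(-\Delta)$, and unit projections of $z$ have bounded densities. Hence

$$\mathbb E[zz^T1_{b\cdot z\le0}]\succeq I/C.\tag{9}$$

(i) Let $f(t)$ be the value of $g$ at the projection of $t$ on $[-\frac12,\frac12]$. It is 3-Lipschitz, and $y=f(\Xi^Tb)$ for $b=a/n$. Here $n^{-1/2}\le\|b\|\le C/\sqrt{\log d}$.

For fixed $b$, rotation invariance gives $\mathbb E[\Xi_jf(\Xi_j\cdot b)]=h'b$, where $h'=\mathbb E[Tf(T)]/\|b\|^2$ and $T=\Xi_j\cdot b$. By (2), $h'\in[\frac12,3]$ when $\|b\|$ is small. Lemma 3 for the columns of $\Xi$, with $h=Dh'$, yields
$$\|\Xi y-ha\|_n\le CD\delta\|a\|_n\le CM\delta.$$
Set $\varepsilon=h/M\in[\frac1{2\kappa},\frac3\kappa]$. Since $\log d/M\le\delta^2$, Lemma 2 gives $\|\varepsilon a-\max(\varepsilon,1-Zv/M)\|_n\le C\delta$.

Multiply by $SZ^T/n$ and use (1). Write $\max(\varepsilon,t)=\varepsilon+(t-\varepsilon)_+$, and apply Lemma 3 to $X_i=(1,z_i)$ and the positive part. By homogeneity, that application holds without restriction on the norm. We obtain

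$$\mathbb E_z[z\max(\varepsilon,1-\beta\cdot z)]=\varepsilon S\psi'(v)+O\big(\delta+\sqrt k\,\eta(1+\|\beta\|)\big).\tag{10}$$

By (9), the Hessian of $H(b)=\frac12\mathbb E(1-b\cdot z)_+^2$ lies between $I/C$ and $CI$. Since $\nabla H(0)=-\nu$, its minimizer satisfies $\|\beta^*\|\asymp1$. Gaussian integration by parts gives
$$\nabla H(b)=\mathbb P(b\cdot z<1)\,\Sigma b-\mathbb E(1-b\cdot z)_+\,\nu,$$
so $\beta^*$ is a positive multiple of $\Sigma^{-1}\nu$.

The left side of (10) is within $C\varepsilon$ of $-\nabla H(\beta)$, and $\|S\psi'(v)\|\le C\sqrt k$. Using strong convexity, $\sqrt k\,\eta\to0$ and $\eta\le1/\kappa$, we get

$$\|\beta-\beta^*\|\le C(\sqrt k/\kappa+\delta).\tag{11}$$

By (6), $\|\zeta\|\le C\delta$. The claim follows from $\vartheta\le C(\|\beta-\beta^*\|+\|\zeta\|)$.

(ii) We show that a small set of irrelevant features must carry large weights. Put $L=\log d$, $\tau=1-1/L$ and $Q(t)=\mathbb P(|\Xi_j\cdot e|>t)$ for a unit vector $e$. The density of $\Xi_j\cdot e$ is proportional to $(1-s^2/n)^{(n-3)/2}$. It is bounded below at zero, and its logarithmic derivative has absolute value at most $2s$ on $[0,5\sqrt L]$. Integrating, and using (2) beyond $4\sqrt L$, gives

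$$Q(t)\ge e^{-(t+1)^2}/C\quad(t\le4\sqrt L),\qquad Q(\tau t)\le CQ(t)+2d^{-2}\quad(t>0).\tag{12}$$

Let $K(u)=\#\{j>k:|r_j|>u\}$ and $t=n/\|a\|$. Complements of slabs in $\mathbb R^n$ have VC dimension $O(n)$. By the relative deviation inequalities [20, Theorem 5.1], w.h.p. the empirical and true probabilities of every such set are each at most twice the other plus $CnL/d$. Thus, uniformly in $a$ and $u$,
$$K(u)\le2dQ(ut)+CnL,\qquad dQ(ut)\le2K(u)+CnL.$$

Since $K(1)=0$, we have $Q(t)\le CnL/d\le CL/\sqrt d$, and (12) gives $t^2\ge L/3$. Using (12) and (2) again,
$$\|a\|_n\le2/\eta,\qquad K(\tau)\le CnL,\qquad K(\tfrac12)\le d/L^3.$$

Write $y=y'+y''$, where $y'$ contains the coordinates with $|r_j|>\tau$. Then $\|y''\|_\infty\le L$, so
$$\|y''\|^2\le2\|\Xi^Ta/n\|^2+L^2K(\tfrac12)\le CD/\eta^2.$$
Hence $\|\Xi y''\|_n\le CD/\eta\le CM/\Gamma$.

The singular value bound, with a union bound over $e^{CnL^2}$ supports, shows that w.h.p. every submatrix of $\Xi$ with $O(nL)$ columns has norm $O(\sqrt nL)$. Hence $\|\Xi y'\|_n\le CL\|y\|$.

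Lemma 2 applies and gives $m_i\ge M/2$. Therefore
$$\frac{\|\Xi y\|_n^2}{M^2}\ge\frac1n\sum_i(\tfrac12-\beta\cdot z_i)_+^2\ge\frac{1+\|\beta\|^2}C.$$
For the last step, take the inner product of Lemma 3 with $(\frac12,-\beta)$, for $X_i=(1,z_i)$, and bound the expectation on the event $\beta\cdot z\le0$ using (9). The constants do not depend on $\Gamma$. For large $\Gamma$ we conclude that $\|\zeta\|\ge\|\beta\|/(CL)$, and so $\sin^2\vartheta\ge1/(CL^2)$.

(iii) Here $\delta\le\eta$. By (i) at $\kappa=\gamma/\eta$, such a $\lambda$ has $\mathcal E\le C\eta^2=o(1/\log^2d)$. Part (ii) gives $\kappa<\Gamma/\eta$, and Theorem 2(i), after rescaling, gives $\kappa\ge1$. It remains to show $\kappa\ge1/(C\eta)$, for which we may assume $\kappa\le\gamma/\eta$.

We have $\vartheta\le C\eta$, and $\|y\|\to\infty$ by (6). Hence $\|v\|\to\infty$ and the direction of $\beta$ tends to that of $\Sigma^{-1}\nu$. It follows that $S\psi'(v)\to\omega$.

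By (11), $\beta$ is bounded. Integration by parts writes the left side of (10) as a multiple of $\nu$ minus $\mathbb P_z(\beta\cdot z<1-\varepsilon)\Sigma\beta$. It is therefore within $C\vartheta\le C\eta$ of the line $\mathbb R\nu$. So (10) gives
$$\varepsilon\big(\operatorname{dist}(\omega,\mathbb R\nu)-o(1)\big)\le C\eta.$$
The distance is positive by genericity and $\varepsilon\ge1/(2\kappa)$. Thus $\kappa\asymp1/\eta$, and $\log(1/\lambda)=2\kappa D$ gives the result. $\square$

At $\kappa=\gamma/\eta$, the hybrid is consistent throughout C1 and C3. If $d\ge n^2$, its excess error is $O(k\log d/n)$. This is the order of the minimax rate of sparse discriminant analysis, established in [18] over a larger class that allows correlated irrelevant features.

## 4 Examples

The values below are limits computed from the theorems, not simulation results.

**A correct model** Take $k=1$ and $z\sim\mathcal N(\nu,1)$ with $\nu>0$. The Gaussian model is exact, a case in which generative learning is asymptotically best in fixed dimension [1]. After rescaling, $\rho=\nu/\sqrt{1+\nu^2}$. Jensen's inequality gives $R_\kappa(b)>R_\kappa(0)$ for $b<0$, so $b_\kappa>0$ beyond the threshold. The limiting error therefore jumps from $1/2$ directly to the Bayes error at
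$$\log(1/\lambda)=2(d/n)\sqrt{1+\nu^{-2}}.$$
For $\nu=1$, it falls from 50% to 15.9% at $\kappa=\sqrt2$.

**A feature invisible to Naive Bayes** Take $k=2$, $\nu=(1,0)$, and $\Sigma$ with unit diagonal and off-diagonal entry $0.8$. The second feature is uncorrelated with the label, so marginal screening would discard it. The threshold is again $\sqrt2$.

By uniqueness and convexity, $b_\kappa\to0$ as $\kappa\downarrow\sqrt2$. The second coordinate of the left side of (7) then tends to zero, so only the first feature is active on an interval above the threshold. The limiting error is 50% below the threshold and 15.9% on this interval. By Theorem 3(i), it tends to $\Phi(-5/3)\approx4.8\%$ as $\kappa\to\infty$, so the hybrid does select the second feature.

## 5 Conclusion

The generative term of the Naive Bayes hybrid is a penalty that is quadratic for small weights and linear for large ones. With many irrelevant features, the quadratic part lets them fit the training set, while the linear part selects the relevant ones. The hybrid path is then a lasso path in the variable $(n/2d)\log(1/\lambda)$, with a sharp threshold and an optimum far outside the usual cross-validation range.

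Our proofs assume a flat prior, no intercept and independent irrelevant features. They concern the error rate rather than the classification entropy used in [1]; because the weights diverge, the fitted probabilities would need recalibration. Whether the mixture-type and coupled-prior hybrids of [1] also select features remains open.
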